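\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{A second-moment proof of the central limit theorem for SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the central limit theorem (CLT) of Li, Xiao and Yang for stochastic gradient descent (SGD), with both of its normalizations and its full range of learning rates. The proof consists of five applications of one scalar inequality. It needs neither the martingale CLT nor any moment of the iterates beyond the second, because the Gaussian limit of the linearized iteration already supplies the uniform integrability that controls the nonlinear term. The H\"older condition at the minimizer turns out to be unnecessary.
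\end{abstract}

\section{Introduction}

Let $f:\mathbb{R}^d\to\mathbb{R}$ be smooth and strongly convex, with minimizer $x^*$. We study the vanilla SGD (vSGD) iteration
\begin{equation}\label{eq:sgd}
x_n=x_{n-1}-\alpha_n\nabla f(x_{n-1})+\alpha_n\xi_n,
\end{equation}
where the learning rates $\alpha_n>0$ are deterministic and the noise $\xi_n$ is a martingale difference. The main theorem of Li, Xiao and Yang \cite[Theorem 3.1]{LXY} states that
\begin{equation}\label{eq:two}
\Cov(x_n)^{-1/2}(x_n-x^*)\Rightarrow N(0,I),\qquad
\frac{x_n-x^*}{\sqrt{\alpha_n}}\Rightarrow N(0,W^*).
\end{equation}
Neither limit requires a power of $\alpha_n$ to be summable. The first also allows irregular learning rates, for which $\Cov(x_n)/\alpha_n$ has no limit.

Limits of the second kind go back to Chung \cite{Chung}, Sacks \cite{Sacks} and Fabian \cite{Fabian}. Fabian's short proof, extended to general steps in one dimension in \cite{Renlund}, combines characteristic functions with a truncation based on almost sure convergence. It gives no information on $\Cov(x_n)$. To identify this matrix one must rule out rare large excursions, and the usual tool is a higher moment of the iterates. Fourth moments serve this purpose in \cite{BCDKM}. The proof in \cite{LXY}, which builds on \cite{SS}, uses $L^{2p}$ bounds with $p>1$, together with a lemma on sums of matrix products, the Lyapunov theorem and the martingale CLT. More recent work gives Wasserstein error bounds under more specific noise assumptions \cite{HWZM,KS}, and studies the accuracy of moments for constant learning rates \cite{LW}.

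Our aim is to prove \eqref{eq:two} with second moments only. Let $Y_n$ be the linearized iteration driven by the same noise, and let $V_n=\Cov(Y_n)$. The simplification has three parts.

\begin{enumerate}
\item \textit{No higher moments.} We prove the CLT for $Y_n$ first. The vector $V_n^{-1/2}Y_n$ has exactly the second moment of its limit, so its squared norm is uniformly integrable. The gradient step is a contraction, so the Taylor remainder need only be evaluated at $Y_n$. Together these facts give $\E\|x_n-x^*-Y_n\|^2=o(\alpha_n)$, which transfers both the limit law and the covariance. The covariance is computed in detail in \cite{LXY} only for quadratic $f$.

\item \textit{No martingale CLT.} The linear step maps the ellipsoid $\{t:t^TV_nt\le K\}$ into the preceding one. On these ellipsoids the distance from the Gaussian characteristic function obeys a one-step recursion, even for irregular learning rates.

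\item \textit{No matrix products.} Each upper bound follows from the same scalar recursion, and the one lower bound is a direct induction.
\end{enumerate}

Several ingredients are known. The scalar recursion is a form of Chung's lemma \cite{Chung}, a version of which also appears in \cite{LXY}. Comparing characteristic functions step by step is Fabian's idea, and dividing their difference by $\|t\|^2$ gives the Fourier metric of \cite{GTW}. Contraction is used to move the remainder to the linear iterate in \cite{Seo}, there in $L^1$, with a constant step and a Lipschitz Hessian. The criterion for uniform integrability is \cite[Theorem 3.6]{Bill}. Our contribution is to combine them so that the linear CLT replaces the higher moment estimates. Beyond elementary facts on uniform integrability, the only result we use without proof is L\'evy's continuity theorem.

Section \ref{sec:assum} lists the assumptions and proves the scalar lemma. Section \ref{sec:sgd} proves the main theorem, with one short lemma left to the Appendix. Section \ref{sec:msgd} is a supplement that adapts the argument to momentum methods.

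\section{Assumptions and Lemmas}\label{sec:assum}

We keep the labels of \cite{LXY}. A prime marks a condition that we have weakened.

\begin{assumption} Learning rates.
\begin{enumerate}
\item[(A1)] $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.
\item[(A2)] There are $h_0,K_s>0$ such that $\alpha_n/\alpha_m\ge K_s\prod_{k=m+1}^n(1-h_0\alpha_k)$ for all large $m$ and all $n>m$.
\item[(A3)] $(\alpha_n-\alpha_{n+1})/\alpha_n^2\to d_0\ge0$.
\end{enumerate}
\end{assumption}

\begin{assumption} Noise and initial value. Let $\F_n=\sigma(x_0,\xi_1,\dots,\xi_n)$.
\begin{enumerate}
\item[(A4)] $\E[\xi_n|\F_{n-1}]=0$, and $\E[\xi_n\xi_n^T|\F_{n-1}]$ converges in probability to a fixed matrix $\Sigma\succ0$.
\item[(A5$'$)] $\E\|x_0\|^2<\infty$.
\item[(A6)] $\E[\|\xi_n\|^{2+\delta_0}|\F_{n-1}]\le M+K_\xi\|\nabla f(x_{n-1})\|^{2+\delta_0}$ for some $\delta_0,M,K_\xi>0$.
\end{enumerate}
\end{assumption}

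\begin{assumption} Objective function.
\begin{enumerate}
\item[(A7)] $\nabla f$ is $L$-Lipschitz.
\item[(A8)] $f$ is $\mu$-strongly convex, that is, $(\nabla f(x)-\nabla f(y))^T(x-y)\ge\mu\|x-y\|^2$ with $\mu>0$.
\item[(A9$'$)] $f$ is twice differentiable at $x^*$, with Hessian $A$.
\end{enumerate}
\end{assumption}

In \cite{LXY}, (A5) asks for a sufficiently high moment of $x_0$, and (A9) asks in addition that $\nabla f(x^*+y)-Ay=O(\|y\|^{1+p_0})$ for some $p_0>0$.

\begin{lemma}\label{lm:scalar}
Assume (A1) and (A2), and let $\lambda>h_0$. If the numbers $u_n\in[0,\infty)$ satisfy
\[
u_n\le\big(1-\lambda\alpha_n+o(\alpha_n)\big)u_{n-1}+O(\alpha_n^2),
\]
then $u_n=O(\alpha_n)$. If the last term is $o(\alpha_n^2)$, then $u_n=o(\alpha_n)$.
\end{lemma}

\begin{proof}
We may assume $K_s\le1$. Put $c=(\lambda-h_0)/2$. For some $\varepsilon>0$ in the first case, and for every $\varepsilon>0$ in the second, there is a large $m$ such that
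\[
u_n\le(1-c\alpha_n)(1-h_0\alpha_n)u_{n-1}+\varepsilon\alpha_n^2\qquad(n>m),
\]
with both factors positive. Iterate this, and use (A2) in the form $\alpha_k\prod_{j=k+1}^n(1-h_0\alpha_j)\le\alpha_n/K_s$. With $\pi_{k,n}=\prod_{j=k+1}^n(1-c\alpha_j)$ we obtain
\[
K_s\frac{u_n}{\alpha_n}\le\pi_{m,n}\frac{u_m}{\alpha_m}+\varepsilon\sum_{k=m+1}^n\alpha_k\pi_{k,n}
\le\pi_{m,n}\frac{u_m}{\alpha_m}+\frac{\varepsilon}{c},
\]
because $c\alpha_k\pi_{k,n}=\pi_{k,n}-\pi_{k-1,n}$. By (A1), $\pi_{m,n}\to0$ as $n\to\infty$.
\end{proof}

\noindent\textbf{Notational convention.} We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and SPD for symmetric positive definite. The constant $C$ does not depend on $n$. Empty products equal $1$. After a translation, $x^*=0$ and $f(0)=0$ in all proofs.

\section{CLT for vSGD}\label{sec:sgd}

Set $X_n=x_n-x^*$, $T_n(x)=x-\alpha_n\nabla f(x^*+x)$ and $P_n=I-\alpha_nA$. The iteration \eqref{eq:sgd} and its linearization are
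\[
X_n=T_n(X_{n-1})+\alpha_n\xi_n,\qquad Y_n=P_nY_{n-1}+\alpha_n\xi_n,\quad Y_0=0.
\]
Expanding the square and using (A7) and (A8) gives
\begin{equation}\label{eq:contract}
\|T_n(x)-T_n(y)\|\le\rho_n\|x-y\|,\qquad\rho_n^2:=1-2\mu\alpha_n+L^2\alpha_n^2.
\end{equation}
Since $\mu I\preceq A\preceq LI$, we also have $\|P_n\|\le\rho_n$.

\begin{theorem}\label{thm:main}
Assume (A1), (A2) with $h_0<2\mu$, (A4), (A5$'$), (A6)--(A8) and (A9$'$). Suppose that for some $K_\alpha>0$,
\begin{equation}\label{eq:step}
\alpha_n\le K_\alpha\min_{k\le n+1}\alpha_k\qquad\text{for all }n.
\end{equation}
Then $\E\|X_n-Y_n\|^2=o(\alpha_n)$, and
\[
\Cov(X_n)^{-1/2}(x_n-x^*)\Rightarrow N(0,I).
\]
If also (A3) holds with $d_0<2\mu$, then $AW^*+W^*A^T-d_0W^*=\Sigma$ has a unique solution $W^*$, this solution is SPD, and
\[
\frac{x_n-x^*}{\sqrt{\alpha_n}}\Rightarrow N(0,W^*).
\]
\end{theorem}

This contains \cite[Theorem 3.1]{LXY}. Condition (A6) is missing from the printed list of hypotheses there, but it is used in the proof, and the statement is false if it is simply omitted (Remark \ref{rm:noise}).

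What we need about the noise is collected in the next lemma, proved in the Appendix.

\begin{lemma}\label{lm:noise}
In the setting of Theorem \ref{thm:main}, $\E\|X_n\|^2=O(\alpha_n)$, $\Sigma_n:=\E\xi_n\xi_n^T\to\Sigma$, and
\begin{equation}\label{eq:onestep}
\E\Big|\E\big[e^{is^T\xi_n}\big|\F_{n-1}\big]-e^{-s^T\Sigma_ns/2}\Big|=o(\|s\|^2)
\qquad\text{as }n\to\infty\text{ and }s\to0\text{ jointly}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Steps 1 and 2 concern $Y_n$, and Steps 3 and 4 pass to $X_n$. Lemma \ref{lm:scalar} is always used with $\lambda=2\mu$.

\medskip
\textbf{Step 1.} Size of the linear covariance.

The vector $Y_n$ is centered, and by (A4) its covariance satisfies
\begin{equation}\label{eq:V}
V_n=P_nV_{n-1}P_n^T+\alpha_n^2\Sigma_n.
\end{equation}
We claim that for large $n$,
\begin{equation}\label{eq:size}
C^{-1}\alpha_nI\preceq V_n\preceq C\alpha_nI.
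\end{equation}
The upper bound is Lemma \ref{lm:scalar} for $u_n=\|V_n\|$. For the lower bound, choose $m$ and $\sigma>0$ with $\Sigma_n\succeq\sigma I$ for $n\ge m$. Put $a_n=\min_{k\le n}\alpha_k\ge\alpha_n/K_\alpha$ and $c=\sigma\min\{\alpha_m,1/(2L)\}$. Then $V_m\succeq ca_mI$. Since $P_nP_n^T\succeq(1-2L\alpha_n)I$ and $a_{n-1}\ge a_n$, induction gives
\[
V_n\succeq\big(ca_n(1-2L\alpha_n)+\sigma\alpha_n^2\big)I\succeq ca_nI\qquad(n>m).
\]

\medskip
\textbf{Step 2.} Gaussian limit of the linear iteration.

Let $e_n(t)=\E e^{it^TY_n}-e^{-t^TV_nt/2}$. Fix $K>0$, and let $u_n$ be the least constant such that
\[
|e_n(t)|\le u_n\|t\|^2\qquad\text{on }\ \mathcal{E}_n:=\{t:t^TV_nt\le K\}.
\]
It is finite, since both terms of $e_n(t)$ lie within $t^TV_nt/2$ of $1$. With $g=e^{-\alpha_n^2t^T\Sigma_nt/2}\le1$, conditioning on $\F_{n-1}$ and using \eqref{eq:V} gives
\[
e_n(t)=g\,e_{n-1}(P_n^Tt)+\E\Big[e^{it^TP_nY_{n-1}}\Big(\E\big[e^{i\alpha_nt^T\xi_n}\big|\F_{n-1}\big]-g\Big)\Big].
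\]
For $t\in\mathcal{E}_n$ we have $P_n^Tt\in\mathcal{E}_{n-1}$ by \eqref{eq:V}, and $\|\alpha_nt\|^2\le CK\alpha_n\to0$ by \eqref{eq:size}. Hence \eqref{eq:onestep} yields
\[
u_n\le\rho_n^2u_{n-1}+o(\alpha_n^2),
\]
and $u_n=o(\alpha_n)$ by Lemma \ref{lm:scalar}. As $K$ is arbitrary and $V_n=O(\alpha_n)$,
\begin{equation}\label{eq:cf}
\E e^{it_n^TY_n}-e^{-t_n^TV_nt_n/2}\to0\qquad\text{whenever }t_n=O(\alpha_n^{-1/2}).
\end{equation}
Taking $t_n=V_n^{-1/2}t$, we find by L\'evy's theorem that $U_n:=V_n^{-1/2}Y_n\Rightarrow U\sim N(0,I)$.

\medskip
\textbf{Step 3.} Removal of the nonlinear term.

Since $\E\|U_n\|^2=d=\E\|U\|^2$, for every $b>0$ we have
\begin{equation}\label{eq:ui}
\E(\|U_n\|^2-b)^+=d-\E\min\{\|U_n\|^2,b\}\longrightarrow\E(\|U\|^2-b)^+.
\end{equation}
The limit tends to $0$ as $b\to\infty$. Thus $\|U_n\|^2$ is uniformly integrable, and by \eqref{eq:size} so is $\|Y_n\|^2/\alpha_n$.

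Let $r(y)=\nabla f(y)-Ay$. The variables $\|r(Y_n)\|^2/\alpha_n$ tend to $0$ in probability, because $r(y)=o(\|y\|)$ at $0$ and $Y_n/\sqrt{\alpha_n}$ is bounded in $L^2$. They are uniformly integrable, because $\|r(y)\|\le2L\|y\|$. Therefore $\E\|r(Y_n)\|^2=o(\alpha_n)$.

The noise cancels in $\Delta_n:=X_n-Y_n$, leaving
\[
\Delta_n=T_n(X_{n-1})-T_n(Y_{n-1})-\alpha_nr(Y_{n-1}).
\]
By \eqref{eq:contract},
\begin{equation}\label{eq:Delta}
\|\Delta_n\|\le\rho_n\|\Delta_{n-1}\|+\alpha_n\|r(Y_{n-1})\|.
\end{equation}
We know that $\E\|\Delta_n\|^2=O(\alpha_n)$ from Lemma \ref{lm:noise} and \eqref{eq:size}, and that $\alpha_{n-1}\le K_\alpha\alpha_n$ from \eqref{eq:step}. Squaring \eqref{eq:Delta} and applying the Cauchy--Schwarz inequality to the cross term therefore gives
\[
\E\|\Delta_n\|^2\le\rho_n^2\,\E\|\Delta_{n-1}\|^2+o(\alpha_n^2).
\]
By Lemma \ref{lm:scalar}, $\E\|\Delta_n\|^2=o(\alpha_n)$.

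\medskip
\textbf{Step 4.} The two normalizations.

Let $\Gamma_n$ be any symmetric matrices with $\Gamma_n=V_n+o(\alpha_n)$. By \eqref{eq:size} they are eventually SPD, and for fixed $t$ the vector $t_n=\Gamma_n^{-1/2}t$ is $O(\alpha_n^{-1/2})$. Step 3 gives $\E|t_n^T\Delta_n|\to0$, so by \eqref{eq:cf},
\[
\E e^{it_n^TX_n}=e^{-t_n^TV_nt_n/2}+o(1)=e^{-\|t\|^2/2}+o(1).
\]
Hence $\Gamma_n^{-1/2}X_n\Rightarrow N(0,I)$. The choice $\Gamma_n=\Cov(Y_n+\Delta_n)$ is allowed by Step 3 and the Cauchy--Schwarz inequality. This proves the first limit.

Now assume (A3), so that $\alpha_{n-1}=\alpha_n+d_0\alpha_n^2+o(\alpha_n^2)$. In an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_i\ge\mu$, the equation for $W^*$ reads $(\lambda_i+\lambda_j-d_0)W^*_{ij}=\Sigma_{ij}$. It has a unique solution, which is symmetric, and
\[
P_n(\alpha_{n-1}W^*)P_n^T=\alpha_nW^*-\alpha_n^2\Sigma+o(\alpha_n^2).
\]
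Subtracting this from \eqref{eq:V} gives
\[
\|V_n-\alpha_nW^*\|\le\rho_n^2\|V_{n-1}-\alpha_{n-1}W^*\|+o(\alpha_n^2).
\]
By Lemma \ref{lm:scalar} the choice $\Gamma_n=\alpha_nW^*$ is allowed too. So $W^*$ is SPD and the second limit holds.
\end{proof}

For example, $\alpha_n=\alpha_1n^{-a}$ with $0<a<1$ satisfies \eqref{eq:step}, (A2) for every $h_0>0$, and (A3) with $d_0=0$. In this case $n^{a/2}(x_n-x^*)\Rightarrow N(0,\alpha_1W^*)$ and $n^a\Cov(x_n)\to\alpha_1W^*$.

\begin{remark}\label{rm:noise}
Condition (A6) can be replaced by uniform integrability of $\{\|\xi_n\|^2\}$, as the Appendix shows. This covers centered i.i.d.\ noise with a finite SPD covariance. The condition cannot be dropped altogether. Take $d=1$, $f(x)=x^2/2$ and $\alpha_n=1/n$, so that $\mu=h_0=d_0=1$. Let $x_0=0$, and let the $\xi_n$ be independent, equal to $\pm n$ with probability $1/(2n^2)$ each and to $0$ otherwise. Then (A4) holds with $\Sigma=1$, and $x_n=(\xi_1+\dots+\xi_n)/n$ has variance $1/n$. Yet $\sqrt n\,x_n\to0$ almost surely, since only finitely many $\xi_n$ are nonzero.
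\end{remark}

\section{CLT for mSGD and NaSGD}\label{sec:msgd}

The contraction \eqref{eq:contract} can be replaced by a Lyapunov function. We show this for the iteration with constant damping $\tilde\mu>0$,
\[
x_n=x_{n-1}+\alpha_nv_n,\qquad
v_n=(1-\tilde\mu\alpha_n)v_{n-1}-\alpha_n\nabla f(x_{n-1}+\beta_nv_{n-1})+\alpha_n\xi_n,
\]
where the deterministic sequence $\beta_n$ tends to $\beta\ge0$. The momentum SGD (mSGD) of \cite{LXY} has $\beta_n=0$, and their Nesterov form (NaSGD) has $\beta=1$. We take $v_0\in L^2$, include it in $\F_0$, and set
\[
Z_n=\begin{pmatrix}x_n-x^*\\v_n\end{pmatrix},\qquad
D=\begin{pmatrix}0&-I\\A&\tilde\mu I+\beta A\end{pmatrix},\qquad
\tilde\Sigma=\begin{pmatrix}0&0\\0&\Sigma\end{pmatrix}.
\]

\begin{theorem}\label{thm:mom}
There is $\kappa=\kappa(\mu,L,\tilde\mu,\beta)>0$ with the following property. Under the hypotheses of Theorem \ref{thm:main}, with $h_0<2\kappa$ in place of $h_0<2\mu$, we have $\Cov(Z_n)^{-1/2}Z_n\Rightarrow N(0,I)$. If also (A3) holds with $d_0<2\kappa$, then $Z_n/\sqrt{\alpha_n}\Rightarrow N(0,W^*)$, where $W^*\succ0$ is the unique solution of $DW^*+W^*D^T-d_0W^*=\tilde\Sigma$.
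\end{theorem}

\begin{remark}
This covers every schedule $\alpha_1n^{-a}$ with $0<a<1$. Theorems 4.1 and 4.2 of \cite{LXY} are stated for a larger range, given by the spectrum of $D$ in place of $\kappa$. We make no claim for that range, or for vanishing damping.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:mom}]
For $z=(x,v)$ let $G(z)=(-v,\ \tilde\mu v+\nabla f(x+\beta v))$. This map is Lipschitz and has derivative $D$ at $0$. Redefine $T_n(z)=z-\alpha_nG(z)$ and $P_n=I-\alpha_nD$. Then
\[
Z_n=T_n(Z_{n-1})+\alpha_nw_n+\alpha_n\eta_n,\qquad\eta_n=(\alpha_n\xi_n,\xi_n),
\]
where $w_n$ is $\F_{n-1}$-measurable and $\|w_n\|\le C(\alpha_n+|\beta_n-\beta|)\|Z_{n-1}\|$. Let $Y_n=P_nY_{n-1}+\alpha_n\eta_n$ with $Y_0=0$.

We use the classical perturbed energy $H(z)=f(x)+\|v\|^2/2+\zeta x^Tv$. For small $\zeta>0$ it is comparable to $\|z\|^2$, and (A7) and (A8) give
\[
\nabla H^TG\ge(\tilde\mu-\zeta)\|v\|^2+\zeta\mu\|x\|^2-\zeta(\tilde\mu+\beta L)\|x\|\|v\|\ge2\kappa H
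\]
for some $\kappa>0$. Both $\nabla H$ and $\sqrt H$ are Lipschitz. In particular $H(T_n(z))\le\rho_n^2H(z)$, now with $\rho_n^2=1-2\kappa\alpha_n+C\alpha_n^2$.

The same holds for the quadratic objective $x^TAx/2$, whose energy is $\|Qz\|^2$ for an SPD matrix $Q$. Hence $\|QP_nQ^{-1}\|\le\rho_n$ and $\|Qe^{-sD}Q^{-1}\|\le e^{-\kappa s}$. For $h<2\kappa$, the unique solution of $DW+WD^T-hW=\tilde\Sigma$ is therefore
\[
W_h=\int_0^\infty e^{hs}e^{-sD}\tilde\Sigma e^{-sD^T}\,ds.
\]
It is SPD, since $t^TW_ht=0$ forces the second blocks of $t$ and $D^Tt$ to vanish, so that $t=0$.

We now follow Section \ref{sec:sgd} with $\lambda=2\kappa$, measuring frequencies by $\|Q^{-1}t\|$ and covariances by $\|QVQ\|$. Three estimates change.

First, Taylor's formula for $H$, with (A4) and (A6), gives
\[
\E H(Z_n)\le\E H\big(T_n(Z_{n-1})+\alpha_nw_n\big)+C\alpha_n^2\E\|\xi_n\|^2
\le(\rho_n^2+o(\alpha_n))\E H(Z_{n-1})+C\alpha_n^2.
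\]
So $\E\|Z_n\|^2=O(\alpha_n)$, and the rest of the proof of Lemma \ref{lm:noise} applies to $\eta_n$ and $\tilde\Sigma$.

Second, for the lower bound in \eqref{eq:size}, let $\tilde V_0=\alpha_1W_0$ and $\tilde V_n=P_n\tilde V_{n-1}P_n^T+\alpha_n^2\tilde\Sigma$. Since $P_nW_0P_n^T\succeq W_0-\alpha_n\tilde\Sigma$, induction gives $\tilde V_n\succeq a_nW_0$. Lemma \ref{lm:scalar} gives $V_n-\tilde V_n=o(\alpha_n)$. So \eqref{eq:size} holds, and \eqref{eq:cf} and \eqref{eq:ui} follow as before, in dimension $2d$.

Third, put $\Delta_n=Z_n-Y_n$ and $R_n=G(Z_n)-G(\Delta_n)-DY_n$. Then $\|R_n\|\le C\|Y_n\|$. Also $R_n/\sqrt{\alpha_n}\to0$ in probability, since $G(z)=Dz+o(\|z\|)$ and $Z_n,\Delta_n$ are $O(\sqrt{\alpha_n})$ in $L^2$. Uniform integrability of $\|Y_n\|^2/\alpha_n$ gives $\E\|R_n\|^2=o(\alpha_n)$, and we also have $\E\|w_n\|^2=o(\alpha_n)$. The identity $\Delta_n=T_n(\Delta_{n-1})+\alpha_n(w_n-R_{n-1})$ yields
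\[
\sqrt{H(\Delta_n)}\le\rho_n\sqrt{H(\Delta_{n-1})}+C\alpha_n\|w_n-R_{n-1}\|.
\]
This replaces \eqref{eq:Delta} and gives $\E\|\Delta_n\|^2=o(\alpha_n)$. Step 4 now applies with $W^*=W_{d_0}$.
\end{proof}

\section{Conclusion}

Both forms of the CLT for vSGD in \cite{LXY} follow from the fact that the iteration agrees with its linearization up to $o(\sqrt{\alpha_n})$ in $L^2$. The linear CLT supplies the integrability needed for this comparison. As a result, higher moment bounds are not needed, and the existence of the Hessian at the minimizer replaces the H\"older condition.

\section{Appendix: Proof of Lemma \ref{lm:noise}}

By (A6), (A7) and Jensen's inequality, $\E[\|\xi_n\|^2|\F_{n-1}]\le C(1+\|X_{n-1}\|^2)$. Hence all $X_n$ and $\xi_n$ lie in $L^2$, by induction. From (A4), \eqref{eq:contract} and $T_n(0)=0$,
\[
\E\|X_n\|^2=\E\|T_n(X_{n-1})\|^2+\alpha_n^2\E\|\xi_n\|^2\le(\rho_n^2+C\alpha_n^2)\E\|X_{n-1}\|^2+C\alpha_n^2.
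\]
Lemma \ref{lm:scalar} gives $\E\|X_n\|^2=O(\alpha_n)$. Consequently $\xi_n1_{\{\|X_{n-1}\|>1\}}\to0$ in $L^2$, as its second moment is at most $2C\,\E\|X_{n-1}\|^2$. The remaining part $\xi_n1_{\{\|X_{n-1}\|\le1\}}$ is bounded in $L^{2+\delta_0}$ by (A6). So $\{\|\xi_n\|^2\}$ is uniformly integrable. (If this is assumed in place of (A6), the display above still holds, because $\sup_n\E\|\xi_n\|^2<\infty$.)

The conditional expectations $S_n=\E[\xi_n\xi_n^T|\F_{n-1}]$ are then uniformly integrable as well. By (A4), $S_n\to\Sigma$ in $L^1$, and so $\Sigma_n\to\Sigma$. Finally, use $|e^{iy}-1-iy+y^2/2|\le y^2\min\{1,|y|\}$ for real $y$, and $|e^{-y}-1+y|\le y^2$ for $y\ge0$. They bound the left side of \eqref{eq:onestep} by
\[
\|s\|^2\Big(\E\big[\|\xi_n\|^2\min\{1,\|s\|\|\xi_n\|\}\big]+\E\|S_n-\Sigma_n\|+\|\Sigma_n\|^2\|s\|^2\Big).
\]
The middle term tends to $0$ as $n\to\infty$. By uniform integrability, the other two tend to $0$ as $s\to0$, uniformly in $n$. \qed

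\end{document}
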